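\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Proj}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vsp}{span}

\title{Optimal invariant dictionaries for images\\ by unitary recombination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short construction of $\kappa$ images whose lattice translates and
quarter turns form a Parseval frame that best approximates a dataset in the
least squares sense. Barbieri, Cabrelli, Hern\'andez and Molter treated this
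problem with range functions. We instead recombine the elements of the
dictionary by two Fourier matrices, after which optimality follows from
Pythagoras' theorem and the frame property is immediate. Their theorem needs a
correction at the zero frequency, as we show by an example. We prove the
corrected theorem for every $\kappa$, and under the original hypotheses we
obtain an orthonormal basis.
\end{abstract}

\section{Introduction}\label{sec:intro}

The aim of this note is to give a simple solution of an approximation problem
posed by Barbieri, Cabrelli, Hern\'andez and Molter \cite{BCHMimages}. One is
given finitely many square images and an integer $\kappa$, and looks for
$\kappa$ generators whose translates along a lattice, together with their
quarter turns, span a space as close as possible to the data. The main result
of \cite{BCHMimages}, Theorem 4.1, reduces this to independent least squares
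problems, one for each frequency $\omega$ in a fundamental set. Their solutions
are then assembled into generators of a Parseval frame.

That theorem is not correct as printed. Its reduced problems range over
subspaces of dimension at most $\kappa$, where its proof uses $4\kappa$; this
is only a misprint. With $4\kappa$, however, it still fails at $\omega=0$,
where the right constraint is $\kappa$ dimensions in each of the four
eigenspaces of the rotation. We prove the theorem with this constraint, which
solves the original problem for all datasets and all $\kappa$. We also
determine exactly when the constraint can be dropped.

The reduction to one singular value decomposition per frequency is due to
Aldroubi, Cabrelli, Hardin and Molter \cite{ACHM} for shift-invariant spaces.
It was extended to semidirect products in \cite{BCHMgroups}, under a hypothesis
that fails for digital images. The argument of \cite{BCHMimages} follows the
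same plan. It constructs and inverts a weighted isometry, computes how this
intertwines the group action, identifies a range function, and proves a
Helson-type lemma on projections. For the Parseval property it refers to
\cite{BCHMgroups}. Here all these steps are replaced by one observation: up to
a unitary recombination of its elements, a dictionary consists of \emph{freely
chosen} vectors in mutually orthogonal subspaces, together with rotated copies
of them. This describes all the competing spaces, and choosing the vectors
orthonormal gives the frame.

The note is organized as follows. Section \ref{sec:problem} states the problem.
Section \ref{sec:Fourier} contains the recombination argument, and Section
\ref{sec:solution} deduces the main theorem and the algorithm. Section
\ref{sec:example}, which the proof does not use, compares the corrected
statement with the printed one.

The ingredients are classical. The decomposition in Section
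\ref{sec:decomposition} is an instance of the method of little groups
\cite[\S 2.7 and \S 8.2]{Serre}. Lemma \ref{lem:unitary} is folklore in frame
theory, and is known in quantum theory as the unitary freedom of ensembles
\cite{HJW}. Frames with several generators are described for arbitrary finite
and compact groups, in terms of irreducible representations, by Vale and
Waldron \cite{VW} and by Iverson \cite{Iverson}, who also classifies the
invariant subspaces. Theorem \ref{theo:spaces} could be extracted from that
theory, so our contribution there is the direct proof. Blockwise low rank
approximation under a finite group is studied by Hoyos et al.\ \cite{Hoyos},
and the block structure imposed by a quarter turn is used for linear networks
in \cite{KSS}. We need none of these results, but only the unitarity of the
discrete Fourier transform and the spectral theorem for matrices.

\section{The approximation problem}\label{sec:problem}

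\subsection{Translations and Rotations}

Let $p,q$ be odd positive integers and let $d=pq$. An image is an element of
the complex Hilbert space $H=\ell_2(\Z_d^2)$. The lattice of translations is
$\Lambda=q\Z_d^2$, which has $p^2$ points, and the quarter turn is
$r(n_1,n_2)=(-n_2,n_1)$. They act on $H$ by the unitary operators
\[
T(\lambda)f(n)=f(n-\lambda),\qquad Rf(n)=f(rn).
\]
The indices $g,h,a$ always run over $\Z_4$, the index $j$ runs over
$\{1,\dots,\kappa\}$, and $\ii=\sqrt{-1}$.

\begin{defi}
The \emph{dictionary} of $\Psi=(\psi_1,\dots,\psi_\kappa)\in H^\kappa$ is the
indexed family $D(\Psi)=(T(\lambda)R^h\psi_j)_{\lambda\in\Lambda,\,h,\,j}$. Its
span is denoted by $S(\Psi)$.
\end{defi}

\subsection{Optimal Dictionaries}

Write $\Proj_V$ for the orthogonal projection onto a subspace $V$, so that
$\dist(f,V)=\|f-\Proj_Vf\|$. A finite family $(v_s)$ with span $V$ is a
\emph{Parseval frame} of $V$ if $\sum_s\langle f,v_s\rangle v_s=\Proj_Vf$ for
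all $f\in H$. Given $f_1,\dots,f_m\in H$ and $\kappa\geq1$, the problem is to
find $\Phi\in H^\kappa$ that minimizes
\begin{equation}\label{eq:error}
\E(\Psi)=\sum_{i=1}^m\dist\big(f_i,S(\Psi)\big)^2,\qquad \Psi\in H^\kappa,
\end{equation}
and for which $D(\Phi)$ is a Parseval frame of $S(\Phi)$.

\section{Fourier analysis of the dictionary}\label{sec:Fourier}

\subsection{An orthogonal decomposition}\label{sec:decomposition}

The vectors $e_k(n)=d^{-1}e^{2\pi\ii\,k\cdot n/d}$, $k\in\Z_d^2$, form an
orthonormal basis of $H$, and
\[
T(\lambda)e_k=e^{-2\pi\ii\,\lambda\cdot k/d}e_k,\qquad R^{-1}e_k=e_{rk}.
\]
As in \cite{BCHMimages}, let
\[
L=p\Z_d^2,\qquad
\Omega=\big\{-\tfrac{p-1}{2},\dots,\tfrac{p-1}{2}\big\}^2,\qquad
\Omega_0=\{\omega\in\Omega:\omega_1\geq1,\ \omega_2\geq0\}.
\]
The square $\Omega$ contains one point of each coset of $L$, and it is the
disjoint union of $\{0\}$ and the four quadrants $r^g\Omega_0$.

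For $\omega\in\Omega$, let $Q_\omega$ be the orthogonal projection onto
$H_\omega=\vsp\{e_{\omega+\ell}:\ell\in L\}$, a space of dimension $q^2$. Since
$\lambda\cdot\ell\equiv0\pmod d$, each $T(\lambda)$ acts on $H_\omega$ as a
scalar. Since $rL=L$, we have $R^{-g}H_\omega=H_{r^g\omega}$. In particular $R$
preserves $H_0$, which is therefore the orthogonal sum of the four eigenspaces
\[
K_a=\{f\in H_0:Rf=\ii^af\}.
\]
With $\Pi_a=\Proj_{K_a}$, these facts read
\begin{equation}\label{eq:identities}
T(\lambda)=\sum_{\omega\in\Omega}e^{-2\pi\ii\,\lambda\cdot\omega/d}Q_\omega,
\qquad Q_{r^g\omega}=R^{-g}Q_\omega R^g,
\qquad Q_0R^h=\sum_a\ii^{ah}\Pi_a .
\end{equation}
They give an orthogonal decomposition of $H$, and of each $f\in H$:
\begin{equation}\label{eq:decomposition}
H=\bigoplus_aK_a\ \oplus\bigoplus_{\omega\in\Omega_0,\,g}R^{-g}H_\omega,
\qquad
f=\sum_a\Pi_af+\sum_{\omega\in\Omega_0,\,g}R^{-g}(Q_\omega R^gf).
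\end{equation}
Thus the vectors $\Pi_af\in K_a$ and $Q_\omega R^gf\in H_\omega$,
$\omega\in\Omega_0$, can be prescribed arbitrarily, and they determine $f$.

\subsection{Invariant spaces and their generators}

We call a finite family $(v_s)$ a \emph{unitary recombination} of $(w_t)$ if
$v_s=\sum_tw_tU_{ts}$ for some unitary matrix $U$. This is an equivalence
relation.

\begin{lem}\label{lem:unitary}
Unitary recombination preserves the span of a family, the property of being a
Parseval frame of that span, and orthonormality.
\end{lem}

\begin{proof}
Let $A$ and $B$ be the matrices with columns $v_s$ and $w_t$, so that $A=BU$.
They have the same range $V$, and $AA^*=BB^*$, $A^*A=U^*B^*BU$. The Parseval
property of $(v_s)$ means $AA^*=\Proj_V$, and orthonormality means $A^*A=I$.
\end{proof}

\begin{defi}\label{def:admissible}
For $\omega\in\Omega_0$, a subspace $W_\omega\subset H_\omega$ is
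\emph{admissible} if $\dim W_\omega\leq4\kappa$. A subspace $W_0\subset H_0$ is
\emph{admissible} if $W_0=\bigoplus_aZ_a$, with $Z_a\subset K_a$ and
$\dim Z_a\leq\kappa$.
\end{defi}

The next theorem is the heart of the proof.

\begin{theo}\label{theo:spaces}
The spaces $S(\Psi)$, $\Psi\in H^\kappa$, are exactly the spaces
\begin{equation}\label{eq:V}
V=W_0\ \oplus\bigoplus_{\omega\in\Omega_0,\,g}R^{-g}W_\omega
\end{equation}
with $W_\omega$ admissible for all $\omega\in\Omega_0\cup\{0\}$. Given such a
space, let $(u_\omega^{j,h})_{j,h}$ and $(z_a^j)_j$ be orthonormal bases of
$W_\omega$, $\omega\in\Omega_0$, and of $Z_a$, padded with zero vectors if
necessary, and let
\begin{equation}\label{eq:generators}
\phi_j=\frac1{2p}\sum_az_a^j
+\frac1p\sum_{\omega\in\Omega_0,\,h}R^{-h}u_\omega^{j,h}.
\end{equation}
Then $D(\Phi)$ is a Parseval frame of $S(\Phi)=V$. It is an orthonormal basis
if no padding was needed.
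\end{theo}

\begin{proof}
For any $\Psi\in H^\kappa$, set
\[
z_a^j=2p\,\Pi_a\psi_j\in K_a,\qquad
u_\omega^{j,h}=p\,Q_\omega R^h\psi_j\in H_\omega\quad(\omega\in\Omega_0).
\]
By \eqref{eq:decomposition}, every choice of such vectors occurs, with $\psi_j$
given by the right-hand side of \eqref{eq:generators}. The three identities
\eqref{eq:identities} yield, in turn,
\begin{align*}
T(\lambda)R^h\psi_j
 &=\sum_{\omega\in\Omega}\frac{e^{-2\pi\ii\,\lambda\cdot\omega/d}}{p}\,
   \big(p\,Q_\omega R^h\psi_j\big),\\
p\,Q_{r^g\omega}R^h\psi_j&=R^{-g}u_\omega^{j,g+h}\qquad(\omega\in\Omega_0),\\
p\,Q_0R^h\psi_j&=\sum_a\frac{\ii^{ah}}{2}\,z_a^j .
\end{align*}
The coefficients in the first line form the unitary Fourier matrix of $\Z_p^2$,
as one sees by writing $\lambda=qt$. The second line is a relabelling. The
coefficients in the third line form the unitary Fourier matrix of $\Z_4$. Hence
$D(\Psi)$ is a unitary recombination of the family
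\begin{equation}\label{eq:family}
\big(z_a^j\big)_{a,j},\qquad
\big(R^{-g}u_\omega^{j,h}\big)_{\omega\in\Omega_0,\,g,\,j,\,h}.
\end{equation}
By Lemma \ref{lem:unitary}, $S(\Psi)$ is the space \eqref{eq:V} with
$Z_a=\vsp_j\{z_a^j\}$ and $W_\omega=\vsp_{j,h}\{u_\omega^{j,h}\}$. Since the
vectors are arbitrary, we obtain exactly the admissible subspaces. If the
vectors are chosen as in the statement, then by \eqref{eq:decomposition} the
nonzero members of \eqref{eq:family} form an orthonormal basis of $V$, and
Lemma \ref{lem:unitary} gives the remaining claims.
\end{proof}

\section{Solution of the problem}\label{sec:solution}

We first state the main theorem and then summarize it as an algorithm. For
$\omega\in\Omega_0\cup\{0\}$ and a subspace $W\subset H_\omega$, define
\begin{equation}\label{eq:reduced}
\E_\omega(W)=\sum_{i=1}^m\sum_g\dist(x_\omega^{i,g},W)^2,
\qquad
x_\omega^{i,g}=
\begin{cases}
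Q_\omega R^gf_i,&\omega\in\Omega_0,\\[2pt]
\frac12Q_0R^gf_i,&\omega=0.
\end{cases}
\end{equation}
The basis $(e_{\omega+\ell})_{\ell\in L}$ identifies $H_\omega$ with
$\ell_2(L)$, and $\langle f,e_k\rangle=\widehat f(k)/d$. So $x_\omega^{i,g}$ is
the vector $\mathcal T_\Gamma[f_i](\omega)^g$ of \cite{BCHMimages}, and
$\E_\omega$ is the reduced functional of \cite[Theorem 4.1]{BCHMimages}.

Let $X_\omega:\C^{4m}\to H_\omega$ have columns $x_\omega^{i,g}$, and let
$Y_a:\C^m\to K_a$ have columns $\Pi_af_i$. For any such map $X$, the \emph{left
singular vectors} are an orthonormal eigenbasis of $XX^*$ in the target space,
ordered so that the eigenvalues $\sigma_s(X)^2$ are nonincreasing. When $s$
exceeds the dimension of the target, we take the $s$-th vector and
$\sigma_s(X)$ to be zero.

\begin{theo}\label{theo:main}
Let $p,q$ be odd, $d=pq$, $f_1,\dots,f_m\in\ell_2(\Z_d^2)$ and $\kappa\geq1$.
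\begin{itemize}
\item[i)] A family $\Psi$ minimizes \eqref{eq:error} if and only if $S(\Psi)$
has the form \eqref{eq:V}, where each $W_\omega$, $\omega\in\Omega_0\cup\{0\}$,
minimizes $\E_\omega$ among admissible subspaces.
\item[ii)] Let $(u_\omega^{j,h})_{j,h}$ be the first $4\kappa$ left singular
vectors of $X_\omega$, $\omega\in\Omega_0$, and let $(z_a^j)_j$ be the first
$\kappa$ left singular vectors of $Y_a$. Then the family $\Phi$ in
\eqref{eq:generators} minimizes \eqref{eq:error}, $D(\Phi)$ is a Parseval frame
of $S(\Phi)$, and
\begin{equation}\label{eq:minimum}
\E(\Phi)=\sum_a\sum_{s>\kappa}\sigma_s(Y_a)^2
+\sum_{\omega\in\Omega_0}\sum_{s>4\kappa}\sigma_s(X_\omega)^2 .
\end{equation}
\item[iii)] If $\kappa\leq q^2/4$, then $D(\Phi)$ is an orthonormal basis of
$S(\Phi)$.
\end{itemize}
\end{theo}

\begin{proof}
i) Write $S(\Psi)=V$ as in \eqref{eq:V}. By \eqref{eq:decomposition} and
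Pythagoras' theorem,
\[
\dist(f,V)^2=\dist(Q_0f,W_0)^2
+\sum_{\omega\in\Omega_0,\,g}\dist(Q_\omega R^gf,W_\omega)^2 .
\]
Since $RW_0=W_0$, the first term equals
$\sum_g\dist(\frac12Q_0R^gf,W_0)^2$. Summing over the data gives
\[
\E(\Psi)=\sum_{\omega\in\Omega_0\cup\{0\}}\E_\omega(W_\omega).
\]
By Theorem \ref{theo:spaces}, the $W_\omega$ range independently over all
admissible subspaces, and i) follows.

ii) By Pythagoras again, $\E_0(W_0)=\sum_a\sum_i\dist(\Pi_af_i,Z_a)^2$. So each
$Z_a$, and each $W_\omega$ with $\omega\in\Omega_0$, has to fit the columns $x$
of a matrix $X$ by a subspace $W$ of dimension at most $N$, where $N=\kappa$ or
$4\kappa$ respectively. This is the problem of Eckart and Young \cite{EY},
whose standard solution we recall. If $(v_s)$ are the left singular vectors of
$X$, then
\[
\sum_x\dist(x,W)^2=\sum_s\sigma_s(X)^2\big(1-\|\Proj_Wv_s\|^2\big)
\geq\sum_{s>N}\sigma_s(X)^2,
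\]
because the numbers $\|\Proj_Wv_s\|^2$ lie in $[0,1]$ and add up to
$\dim W\leq N$. Equality holds for $W=\vsp\{v_1,\dots,v_N\}$. Now apply i) and
Theorem \ref{theo:spaces}.

iii) The operator $R$ permutes the $q^2-1$ vectors $e_\ell$,
$\ell\in L\setminus\{0\}$, in cycles of length four, since
$r^2\ell=-\ell\neq\ell$. Each cycle contributes one dimension to each $K_a$.
Hence $\dim K_a\geq(q^2-1)/4=\lfloor q^2/4\rfloor\geq\kappa$, while
$\dim H_\omega=q^2\geq4\kappa$. So no padding occurs in Theorem
\ref{theo:spaces}.
\end{proof}

\begin{center}
\fbox{\begin{minipage}{.88\textwidth}
\begin{enumerate}
\item Compute the discrete Fourier transform of each $f_i$. On the
coefficients, $Q_\omega$ is a restriction and $R$ is a permutation.
\item For each $\omega\in\Omega_0$, form $X_\omega$ and keep its first
$4\kappa$ left singular vectors.
\item For each $a$, form $Y_a$ using $\Pi_a=\frac14\sum_h\ii^{-ah}Q_0R^h$, and
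keep its first $\kappa$ left singular vectors in $K_a$.
\item Assemble $\phi_1,\dots,\phi_\kappa$ by \eqref{eq:generators}.
\end{enumerate}
\end{minipage}}

\medskip
Table 1: Computation of optimal Parseval frame generators.
\end{center}

This differs from the algorithm of \cite{BCHMimages} in step 3, and in the
factor $1/p$ of \eqref{eq:generators}, without which the frame bound would be
$p^2$.

\section{An example at the zero frequency}\label{sec:example}

We show that admissibility at $\omega=0$ cannot be replaced by
$\dim W_0\leq\kappa$, as in the statement of \cite[Theorem 4.1]{BCHMimages},
nor by $\dim W_0\leq4\kappa$, as in its proof.

Let $q=5$, $\kappa=1$, and let $p$ be any odd positive integer. Each $K_a$ has
dimension at least $6$. Choose orthonormal vectors $b_1,\dots,b_4\in K_0$, with
span $B$, and a unit vector $c\in K_2$. They can be taken real, since $K_0$ and
$K_2$ are closed under conjugation. The dataset
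\[
2b_1,\quad 2b_2,\quad 2b_3,\quad 2b_4,\quad c
\]
satisfies the hypothesis $\kappa\leq\min\{m,q^2/4\}$ of \cite{BCHMimages}. We
have $\E_\omega=0$ for $\omega\in\Omega_0$, and
\[
\E_0(W)=4\sum_{s=1}^4\dist(b_s,W)^2+\dist(c,W)^2 .
\]
Under the constraint $\dim W\leq1$, the minimizers are the lines in $B$, and
the minimum is $13$. Under $\dim W\leq4$, the only minimizer is $B$, and the
minimum is $1$. By \eqref{eq:minimum}, the true minimal error is $12$, and by
Theorem \ref{theo:main}\,i) every optimal space has $Z_2=\C c$. The algorithm
of \cite{BCHMimages} returns a generator $\phi$ with
$Q_0\phi\in B\setminus\{0\}$, whose error is $13$.

Assembling these minimizers differently would not help. Replacing $c$ by a unit
vector of $K_2$ orthogonal to it changes none of them, yet the two datasets
have no optimal generator in common.

\begin{rem}
The gap in \cite{BCHMimages} is that the isometry $\mathcal T_\Gamma$ is not
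onto: its target has dimension $(p^2+3)q^2>d^2$. The four vectors $Q_0R^gf$ are
rotates of one another, so they cannot be prescribed independently.
\end{rem}

\begin{rem}
We can say exactly when the bound $\dim W_0\leq4\kappa$ suffices. By
\eqref{eq:identities}, the columns of $X_0$ are a unitary recombination of
those of $Y_0,\dots,Y_3$, so $X_0X_0^*=\bigoplus_aY_aY_a^*$. Minimizing over
$\dim W_0\leq4\kappa$ therefore retains the $4\kappa$ largest of all the
numbers $\sigma_s(Y_a)^2$, whereas an admissible minimizer retains the $\kappa$
largest for each $a$. The two sums agree if and only if
\[
\min_a\sigma_\kappa(Y_a)\geq\max_a\sigma_{\kappa+1}(Y_a).
\]
If this holds, then all the subspaces $W_\omega$ given by Theorem
\ref{theo:main}, including $W_0$, minimize $\E_\omega$ among subspaces of
dimension at most $4\kappa$. We then recover the reduction intended in
\cite{BCHMimages}. If it fails, then no such minimizer at $\omega=0$ comes from
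a space with $\kappa$ generators.
\end{rem}

\begin{thebibliography}{99}

\bibitem{BCHMimages}
D.~Barbieri, C.~Cabrelli, E.~Hern\'andez and U.~Molter,
``Optimal translational-rotational invariant dictionaries for images,''
arXiv:1909.01887 (2019). Statements and numbering refer to the arXiv version.

\bibitem{ACHM}
A.~Aldroubi, C.~Cabrelli, D.~Hardin and U.~Molter,
``Optimal shift invariant spaces and their Parseval frame generators,''
\emph{Appl. Comput. Harmon. Anal.} \textbf{23}, 273--283 (2007).

\bibitem{BCHMgroups}
D.~Barbieri, C.~Cabrelli, E.~Hern\'andez and U.~Molter,
``Approximation by group invariant subspaces,''
\emph{J. Math. Pures Appl.} \textbf{142}, 76--100 (2020); arXiv:1907.08300.

\bibitem{Serre}
J.-P.~Serre, \emph{Linear Representations of Finite Groups}, Springer (1977).

\bibitem{HJW}
L.~P.~Hughston, R.~Jozsa and W.~K.~Wootters,
``A complete classification of quantum ensembles having a given density
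matrix,'' \emph{Phys. Lett. A} \textbf{183}, 14--18 (1993).

\bibitem{VW}
R.~Vale and S.~Waldron,
``The construction of $G$-invariant finite tight frames,''
\emph{J. Fourier Anal. Appl.} \textbf{22}, 1097--1120 (2016).

\bibitem{Iverson}
J.~W.~Iverson, ``Frames generated by compact group actions,''
\emph{Trans. Amer. Math. Soc.} \textbf{370}, 509--551 (2018); arXiv:1509.06802.

\bibitem{Hoyos}
P.~Hoyos, S.~Ubaru, D.~Huh, V.~Kalantzis, K.~L.~Clarkson, M.~Kilmer, H.~Avron
and L.~Horesh, ``Exact symmetry as algebra: group-structured tensors that
enforce physical selection rules,'' arXiv:2605.20440 (2026).

\bibitem{KSS}
K.~Kohn, A.-L.~Sattelberger and V.~Shahverdi,
``Geometry of linear neural networks: equivariance and invariance under
permutation groups,'' arXiv:2309.13736 (2023).

\bibitem{EY}
C.~Eckart and G.~Young,
``The approximation of one matrix by another of lower rank,''
\emph{Psychometrika} \textbf{1}, 211--218 (1936).

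\end{thebibliography}

\end{document}
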